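# A square-root approximation threshold for optimal transportation with pairwise connectivity constraints on connected demand graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cazals and Mazauric defined two optimal transportation problems between a supply graph on $n$ vertices and a demand graph on $m$ vertices. A plan must use few edges and satisfy connectivity constraints given by a warping function $g$. Problem `EMD-FCC` minimizes the cost, and problem `EMD-CCC` maximizes the flow. They proved that both are NP-complete and that `EMD-FCC` is not in APX, and they left the approximability of `EMD-CCC` open. We obtain three results.

First, allow an algorithm $m^a$ times the prescribed number of edges and a loss of a factor $m^b$ in flow. Under the pairwise constraints, imposed on the vertices that send flow, this task is NP-hard whenever $a+2b<1$, even with an exponential factor on the cost. This holds for every efficiently computable $g$ with $g(0)<\infty$.

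Second, if the demand graph is connected and the demands and cost budget are positive, a polynomial time algorithm achieves every pair with $a+2b\ge1$, within the cost budget and up to a constant factor in flow. On such instances `EMD-CCC` thus has an $O(\sqrt m)$-approximation, and no $m^{1/2-\varepsilon}$-approximation unless P = NP.

Third, when all the mass must be moved, `EMD-FCC` is NP-hard to approximate within an exponential factor even with $\gamma n$ times more edges, for a constant $\gamma>0$. This also holds for the hereditary variant of the constraints, for which we further show that no constant ratio is achievable for `EMD-CCC` unless P = NP.

**Key-words:** Optimal transportation, connectivity constraints, hardness of approximation, approximation algorithms, graph algorithms

## 1 Introduction

Since Monge, optimal transportation has asked for the cheapest way to turn one distribution of mass into another [13]. For finitely many points the question is a linear program, whose value gives the earth mover distance (`EMD`) [11]. The problem becomes combinatorial once the support of the plan is restricted or charged for. Examples are sparsity-constrained transport [9], fixed charge transportation [3], and couplings of minimum support, which are APX-hard to find [15].

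Cazals and Mazauric [1, 2] considered supply and demand nodes that form two graphs, and required nearby supply nodes to serve nearby regions of the demand graph. Their applications are the comparison of clusterings and of molecular energy landscapes. Their main theorem states that the resulting problems `EMD-FCC` and `EMD-CCC` are NP-complete and that `EMD-FCC` is not in APX. They also gave an approximation scheme for connected demand graphs when the number of edges is unrestricted, and a greedy heuristic for `EMD-CCC` without a guarantee. They asked whether `EMD-CCC` is hard to approximate. We know of no later approximation bound for either problem.

The inapproximability proof of [2] uses a complete demand graph and an exact count of edges, so the connectivity constraints play no part in it. In this work we measure the difficulty caused by those constraints, by letting the algorithm relax the number of edges, the flow and the cost at the same time.

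**Paper overview and contributions.** Section 2 recalls the problems. It distinguishes the pairwise constraints of [2] from the hereditary constraints of [1], which differ when some supply vertices send no flow.

Section 3 contains the lower bounds. Theorems 1 and 2 concern pairwise constraints, and exclude a factor $m^a$ on the number of edges combined with a factor $m^b$ on the flow when $a+2b<1$. Theorem 3 treats plans that move all the mass, under both kinds of constraints. Theorem 4 treats partial plans under hereditary constraints.

Section 4 gives an algorithm, valid for both kinds, that reaches the line $a+2b=1$ for connected demand graphs with positive demands and cost budget. For pairwise constraints this determines the approximation exponent of `EMD-CCC` on these instances. For hereditary constraints a gap remains.

The proofs are in the appendix.

## 2 Problem formulation and relaxations

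### 2.1 Pre-requisites

**Notations.** The supply graph $G=(V,E)$ has $n$ vertices and the demand graph $G'=(V',E')$ has $m$ vertices. The supplies $X_i$, demands $Y_j$ and unit costs $c_{ij}$ are non-negative rationals. A *plan* is a matrix $f\ge0$ with $\sum_j f_{ij}\le X_i$ and $\sum_i f_{ij}\le Y_j$. Its *flow*, *cost* and *size* are
$$F(f)=\sum_{i,j}f_{ij},\qquad C(f)=\sum_{i,j}c_{ij}f_{ij},\qquad M(f)=|\{(i,j):f_{ij}>0\}|.$$
The *image* of $i\in V$ is the subgraph $H'_i$ of $G'$ induced by $\{j:f_{ij}>0\}$, and $|H'_i|$ is its number of vertices. The vertex $i$ is *active* if its image is non-empty, and *idle* otherwise.

We write $\operatorname{dist}$ for the number of edges of a shortest path. Following [2], we put $d=\max(\operatorname{dist}-1,0)$. Both extend to sets by taking the minimum over pairs.

**Connectivity constraints.** A *warping function* is a non-decreasing map $g:\mathbb N\cup\{\infty\}\to[0,\infty]$ with $g(x)\ge x$.

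**Definition 1** (Pairwise constraints [2]). A plan is *admissible* for $g$ if:

- (C1) any two connected components $A,B$ of the same image satisfy $d_{G'}(A,B)\le g(0)$;
- (C2) any two active vertices $i,i'$ satisfy $d_{G'}(H'_i,H'_{i'})\le g(d_G(i,i'))$.

The constraints are *strict* when $g(0)=0$ and $g(x)=\infty$ for $x\ge1$.

The distance to an empty image is not specified in [2]. We leave idle vertices unconstrained, in agreement with the greedy algorithm of [2], which starts from the zero plan and may stop with idle vertices.

If $g(0)=\infty$, every plan is admissible. We call $g$ *proper* if $g(0)<\infty$ and $\min(\lfloor g(x)\rfloor,\Lambda)$ is computable in time polynomial in $x+\Lambda$.

**Definition 2** (Hereditary constraints [1]). A plan is *hereditary* if, for every connected set $S\subseteq V$, the vertices receiving flow from $S$ form a connected or empty set in $G'$.

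A hereditary plan satisfies the strict constraints. The converse holds when all supply vertices are active, but not in general (Section 6.1). Unless stated otherwise, we use Definition 1.

### 2.2 Problems `EMD-FCC` and `EMD-CCC`, and their relaxations

Both problems range over admissible plans of size at most a given integer $M\le nm$. Problem `EMD-FCC` minimizes $C(f)$ subject to $F(f)\ge F$. Problem `EMD-CCC` maximizes $F(f)$ subject to $C(f)\le C$. Optimal values are understood as an infimum and a supremum.

**Definition 3** (Relaxed algorithms). An *$(\alpha,\beta,\rho)$-algorithm* runs in polynomial time and receives bounds $M,F,C$. Whenever some admissible plan has size at most $M$, flow at least $F$ and cost at most $C$, it returns an admissible plan $f$ with
$$M(f)\le\alpha M,\qquad F(f)\ge F/\beta,\qquad C(f)\le\rho C.$$

A $\rho$-approximation for `EMD-FCC` is a $(1,1,\rho)$-algorithm. A $\beta$-approximation for `EMD-CCC` is a $(1,\beta,1)$-algorithm.

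An instance is *non-degenerate* if $G'$ is connected and the supplies, the demands and $C$ are positive.

## 3 The problems remain difficult under large relaxations

We first treat all proper warping functions (Section 3.1), then strict constraints with unit data (Section 3.2). We then turn to plans that move all the mass (Section 3.3) and to hereditary constraints (Section 3.4).

Throughout this section, $\rho=\rho(n,m)\ge1$ is any integer function computable in time polynomial in $n+m$, for instance $2^{n+m}$. The exponents $a,b\ge0$ are fixed rationals.

### 3.1 Hardness of approximation for every proper warping function

**Theorem 1.** *Let $g$ be proper and let $a+2b<1$. Unless P = NP, there is no $(m^a,m^b,\rho)$-algorithm, even if:*

- *$G$ is connected and $G'$ is a tree;*
- *and all supplies and demands equal one;*
- *and the unit costs take only two values.*

Setting $a=0$, and then $b=0$, strengthens Corollary 1 and Lemma 5 of [2] as follows.

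**Corollary 1.** *Let $g$ be proper and $0<\varepsilon<1/2$. Unless P = NP, even on non-degenerate instances, `EMD-CCC` has no $m^{1/2-\varepsilon}$-approximation, and `EMD-FCC` has no $\rho$-approximation even when $m^{1-\varepsilon}M$ edges are allowed.*

### 3.2 Stronger hardness result with strict constraints

Under strict constraints, the same exponents arise from the two graphs alone.

**Theorem 2.** *Consider strict constraints and instances where $n=m$ and all supplies, demands and unit costs equal one. Unless P = NP:*

- *for $a+2b<1$ there is no $(m^a,m^b,\rho)$-algorithm, even if $G'$ is a path;*
- *for $b<1$ and any $a$ there is no $(m^a,m^b,\rho)$-algorithm, even if $G'$ has no edges.*

The second item shows that a square-root ratio is impossible for arbitrary disconnected demand graphs.

### 3.3 Hardness of `EMD-FCC` when all the mass is moved

An instance is *balanced* if $F=\sum_iX_i=\sum_jY_j$. This is the setting in which two probability distributions are compared. With positive supplies, a plan of flow $F$ has no idle vertex.

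**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every proper $g$, and also for hereditary constraints, there is no $(1+\gamma n,\,1+\gamma,\,\rho)$-algorithm unless P = NP, even if:*

- *the instance is balanced and non-degenerate, with $n\le m\le4n$ and $M=2m$;*
- *and $G'$ is a path and all demands are equal;*
- *and the unit costs take only two values.*

*The graph $G$ can be taken edgeless. For strict or hereditary constraints it can also be taken to be a star.*

The factor $\gamma n$ is optimal up to a constant. In a balanced non-degenerate instance, every plan of flow $F$ has size at least $m$. The approximation scheme of [2, Lemma 7] uses $nm$ edges, so it is an $(n,1,1+\varepsilon)$-algorithm on these instances.

The reduction gives each variable a choice between two intervals, in the spirit of Spieksma's reduction for interval scheduling [12]. We place the two intervals far apart, so that using both requires $\Omega(m)$ edges.

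### 3.4 Hardness of approximation with hereditary constraints

The plans built for Theorems 1 and 2 need not be hereditary. For that variant we use a different reduction, based on the Min-Rep form of Label Cover and its usual analysis by lists of labels [7].

**Theorem 4.** *Consider hereditary constraints. For all constants $\alpha,\beta\ge1$, there is no $(\alpha,\beta,\rho)$-algorithm unless P = NP. For $0<\varepsilon<1$ and $\alpha=\beta=2^{(\log(n+m))^{1-\varepsilon}}$, there is none unless NP has quasi-polynomial time algorithms. Both claims hold even if:*

- *$G$ is connected and $G'$ is a path;*
- *and all supplies and demands equal one;*
- *and the unit costs take only two values.*

## 4 A polynomial time approximation algorithm

We describe the algorithm (Section 4.1) and compare it with the lower bounds (Section 4.2).

### 4.1 Algorithm for `EMD-CCC`

Assume $C>0$. Let $\Phi$ be the largest flow of a plan of size at most $M$ and cost at most $C$, with no connectivity requirement. It bounds the optimum of `EMD-CCC` from above. If $M=0$, or if all supplies or all demands vanish, we return the zero plan. Otherwise $\Phi>0$.

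Let $G'_+$ be the subgraph of $G'$ induced by the vertices of positive demand, and let $\kappa$ be its number of connected components.

**Parcels.** The first step finds a plan made of $M$ equal pieces.

**Lemma 1.** *One can compute in polynomial time a number $\tau\ge\Phi/(2M)$ and an integer matrix $z\ge0$, with entries summing to $M$, such that $\tau z$ is a plan of cost at most $C$.*

We view $z$ as $M$ *parcels*, of which $z_{ij}$ come from $i$ and sit at $j$.

**Hub.** The second step looks for many parcels close to one vertex.

**Lemma 2.** *Suppose that $P$ parcels sit on the vertices of a connected graph with $k$ vertices, and let $1\le s\le P$. There are a vertex $h$ and $s$ parcels whose distances $\operatorname{dist}$ to $h$ sum to at most $s^2k/(2P)$.*

**Algorithm 1** (parameter $\alpha\ge1$).

1. Compute the parcels and $\tau$ by Lemma 1.
2. For each vertex $h$ of $G'_+$, give a parcel sitting at $j$ the weight $1+\operatorname{dist}_{G'_+}(j,h)$. Select parcels in order of increasing weight while their total weight stays at most $\alpha M$. Keep the vertex $h$ with the largest selection.
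3. Let $f^0$ carry mass $\tau$ for each selected parcel.
4. For each selected parcel $(i,j)$, choose a shortest path from $j$ to $h$ in $G'_+$. Put $(i,j')$ in a set $Z$ for every vertex $j'$ of this path.
5. Let $f^1$ carry the same positive amount on each pair of $Z$, small enough that $f^1$ is a plan of cost at most $C$.
6. Return $f=\frac{19}{20}f^0+\frac1{20}f^1$.

Enforcing connectivity with very small flows is the idea of [2, Lemma 7]. Joining a selection to one centre by shortest paths was used for connected submodular maximization in [8]. The proof of Lemma 2 averages over segments of a tour, as in vehicle routing [5].

**Theorem 5.** *Let $C>0$ and $\alpha\ge1$. Algorithm 1 runs in polynomial time. Its output is hereditary and admissible for every $g$, and satisfies*
$$M(f)\le\alpha M,\qquad C(f)\le C,\qquad F(f)\ge\frac{\Phi}{\max\big(9\kappa,\ 6\sqrt{m/\alpha}\big)}.$$

### 4.2 The approximation threshold

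Non-degenerate instances have $\kappa=1$, so Theorems 1 and 5 combine into the main result.

**Corollary 2.** *Let $g$ be proper, and consider non-degenerate instances under the pairwise constraints. For rationals $a,b\ge0$:*

- *if $a+2b\ge1$, there is an $(m^a,9m^b,1)$-algorithm;*
- *if $a+2b<1$, there is no $(m^a,m^b,\rho)$-algorithm for any $\rho$ as in Section 3, unless P = NP.*

*In particular, `EMD-CCC` has a $9\sqrt m$-approximation on these instances, and the exponent $1/2$ is optimal unless P = NP.*

## 5 Conclusion

For pairwise constraints on non-degenerate instances, the line $a+2b=1$ separates the tractable relaxations from the NP-hard ones, up to a constant factor in flow. The line is the same for all proper warping functions, and an exponential allowance on the cost does not move it. This answers the question of [2] on `EMD-CCC`.

For hereditary constraints on such instances, we have not determined the best ratio for `EMD-CCC`. It lies between the bound of Theorem 4 and $O(\sqrt m)$. It would also be useful to know whether sparse supply graphs allow better ratios.

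## 6 Appendix

### 6.1 A simple example with an idle vertex

Let $G$ and $G'$ both be the path $1,2,3$, with unit supplies and demands. Let $f_{11}=f_{33}=1$ be the only non-zero entries of $f$. This plan satisfies the strict constraints, because its two active vertices are not adjacent. It is not hereditary, because $V$ sends flow to the disconnected set $\{1,3\}$. The identification of the two notions after Lemma 1 of [2] therefore does not extend to plans with idle vertices.

In general, a plan is hereditary if and only if both of the following hold:

- its non-empty images are connected;
- $d_{G'}(H'_i,H'_{i'})=0$ whenever $i,i'$ are active and joined by a path with no active inner vertex.

For necessity, take for $S$ a single vertex or such a path. For sufficiency, join two active vertices of $S$ by a path inside $S$ and consider its consecutive active vertices. In particular, the property can be tested in polynomial time, and it reduces to the strict constraints when no vertex is idle.

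### 6.2 Proofs for hardness – Section 3

**Results used.** We write $\iota(\Gamma)$ for the independence number of a graph $\Gamma$.

**(R1)** [6, 14] For every $0<\varepsilon<1/2$, it is NP-hard to distinguish graphs $\Gamma$ on $t$ vertices with $\iota(\Gamma)\ge t^{1-\varepsilon}$ from those with $\iota(\Gamma)\le t^\varepsilon$. We may assume that $\Gamma$ is connected, by starting from $\varepsilon/2$ and adding a universal vertex.

**(R2)** [4] Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some rational $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

**(R3)** [4, 10] There is a rational $0<\xi\le1$ such that, for every $r\ge1$, a formula of (R2) on $p$ variables can be turned in time $p^{O(r)}$ into a system of binary constraints on the edges of a $15^r$-regular graph, with domains of size at most $7^r$. In the first case of (R2) the system is satisfiable. In the second, no assignment satisfies more than a fraction $2^{-\xi r}$ of the constraints.

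Statement (R3) is parallel repetition applied to the clause–variable game. The game is first made $15$-regular by taking three copies of each clause and five of each variable, which preserves its value.

**Conventions.** In each reduction, a positive instance gives a plan meeting the bounds $M,F,C$, and a negative instance gives no plan meeting the relaxed bounds. Running the supposed algorithm and checking its output then separates the two cases. The instance we reduce from may be assumed sufficiently large.

For Theorems 1, 3 and 4 we declare some pairs *cheap*, with cost $1$. All other pairs have cost $K=\rho(n,m)C+1$. Consequently,
$$\text{a plan of cost at most }\rho C\text{ carries less than one unit outside the cheap pairs.}\tag{1}$$

We also use the following consequence of (C1):
$$\operatorname{dist}_{G'}(j,j')\le|H'_i|+g(0)\qquad\text{for all vertices }j,j'\text{ of }H'_i.\tag{2}$$
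This is clear if $j,j'$ lie in one component of $H'_i$. If they lie in different components $A,B$, their distance is at most $(|A|-1)+(g(0)+1)+(|B|-1)$.

**Proof of Theorem 1.** Since $a+2b<1$, there is a rational $\mu$ with $b<\mu<1-a-b$. Put $\lambda=1/\mu-1>0$, and fix a rational $\varepsilon>0$ with $2\varepsilon<1-b/\mu$. Let $\Gamma$ be a connected graph on $t$ vertices from (R1).

*Choice of a scale.* Let
$$\Lambda=\lceil t^\lambda\rceil,\qquad J=\lceil\log_2(\Lambda+1)\rceil,\qquad \Delta=\frac{\Lambda}{2J},$$
and define $\psi(k)=\min(\lfloor g(2^k-1)\rfloor,\Lambda)$ for $0\le k\le J$. We have $\psi(J)=\Lambda$ because $g(x)\ge x$, and $\psi(0)\le\Lambda/2$ for large $t$. Hence some $k<J$ satisfies $\psi(k+1)-\psi(k)\ge\Delta$. It can be found in polynomial time since $g$ is proper.

Put $\ell=2^k$ and $R=\lfloor\psi(k+1)/2\rfloor$. Since $\psi(k)<\Lambda$, we have $\psi(k)=\lfloor g(\ell-1)\rfloor$, and so
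$$\lfloor g(\ell-1)\rfloor+\Delta-1\ \le\ 2R\ \le\ g(2\ell-1).\tag{3}$$

*Construction.* The graph $G$ is $\Gamma$ with each edge replaced by a path of $\ell$ edges. The graph $G'$ consists of $t$ paths of $R$ edges glued at one end. Their other ends are named $x'$, for $x\in V(\Gamma)$, and are pairwise at distance $\operatorname{dist}=2R$. All supplies and demands are one. The cheap pairs are the pairs $(x,x')$. Set $M=F=C=\lceil t^{1-\varepsilon}\rceil$. For large $t$ we have $m=tR+1\le t^{1/\mu}$.

*Positive case.* Take an independent set of $\Gamma$ of size $F$, and let each of its vertices $x$ send one unit to $x'$. The images are single vertices, so (C1) holds. Two distinct active vertices have $d_G\ge2\ell-1$, and their images have $d_{G'}=2R-1$. So (C2) follows from (3).

*Negative case.* Let $f$ be admissible with $M(f)\le m^aM$ and $C(f)\le\rho C$. Let $S$ be the set of vertices $x$ of $\Gamma$ with $f_{xx'}>0$. By (1), $F(f)\le|S|+1$. Call $x\in S$ *short* if $|H'_x|\le\Delta/3$. At most $3m^aM/\Delta$ vertices of $S$ are not short.

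Suppose two short vertices $x,y$ are adjacent in $\Gamma$. Then $d_G(x,y)=\ell-1$, so (C2) gives $\operatorname{dist}_{G'}(H'_x,H'_y)\le\lfloor g(\ell-1)\rfloor+1$. With (2) we obtain
$$2R=\operatorname{dist}_{G'}(x',y')\le\lfloor g(\ell-1)\rfloor+1+\tfrac23\Delta+2g(0).$$
Since $\Delta\to\infty$, this contradicts (3) for large $t$. So the short vertices are independent in $\Gamma$, and there are at most $t^\varepsilon$ of them. Using $M=F$, we get
$$\frac{m^bF(f)}{F}\ \le\ \frac{t^{b/\mu}(t^\varepsilon+1)}{t^{1-\varepsilon}}+6J\,t^{(a+b)/\mu-\lambda}.$$
The first term tends to zero by the choice of $\varepsilon$. The second tends to zero because $a+b<1-\mu=\lambda\mu$ and $J=O(\log t)$. Hence $F(f)<F/m^b$ for large $t$. □

**Proof of Theorem 2.** Let $G$ be a graph on $t$ vertices from (R1), with $\varepsilon$ chosen below. Let $G'$ have $t$ vertices, let all supplies, demands and unit costs be one, and set $M=F=C=\lceil t^{1-\varepsilon}\rceil$.

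In the positive case, match $F$ independent vertices to distinct demand vertices. This plan satisfies the strict constraints, whatever $G'$ is. Assume now that $\iota(G)\le t^\varepsilon$, and let $f$ be admissible.

*First item.* Here $G'$ is a path, so the images are intervals. Suppose $M(f)\le t^aM$, and put $L=\lceil t^{(1+a)/2}\rceil$. The supply vertices whose images have more than $L$ vertices send at most $M(f)/L$ units in total.

Cut $G'$ into consecutive blocks of $L$ vertices, the last one possibly shorter. Mark a block if it contains the left end of an image with at most $L$ vertices. Such an image lies within this block and the next one.

Fix a residue modulo $3$, and choose one such image for each marked block whose index has this residue. Any two chosen images are separated by a whole block. By (C2), their supply vertices are pairwise non-adjacent. Hence at most $3t^\varepsilon$ blocks are marked, and the images with at most $L$ vertices cover at most $6Lt^\varepsilon$ demand vertices. Therefore
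$$F(f)\le\frac{t^{1+a}}L+6Lt^\varepsilon\le13\,t^{(1+a)/2+\varepsilon}.$$
If $4\varepsilon<1-a-2b$, this is less than $t^{1-\varepsilon-b}\le F/m^b$ for large $t$.

*Second item.* Here $G'$ has no edges. Every non-empty image is a single vertex, and adjacent active vertices have the same image. Choosing one supplier for each demand vertex that receives flow gives an independent set. Thus $F(f)\le t^\varepsilon$, which is less than $F/m^b$ if $2\varepsilon<1-b$. □

**Proof of Theorem 3.** Take a formula from (R2) with $p$ variables and $q=5p/3$ clauses. Put $\gamma=\delta/200$.

*Construction.* The graph $G'$ is the path $1,\dots,m$ with $m=10p$, and every demand is $1+1/m$. The literal $x_k$ owns the block $\{5k-4,\dots,5k\}$. The literal $\neg x_k$ owns the same block shifted by $5p$. The supply vertices are:

- one vertex $u_k$ per variable, with supply $5$, cheap towards the blocks of $x_k$ and $\neg x_k$;
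- one vertex per clause, with supply $1$, cheap towards the blocks of its three literals;
- one vertex $u_0$, with supply $5p-q+1$, cheap towards all of $G'$.

Both totals equal $10p+1$. Set $F=C=10p+1$ and $M=2m$. We have $n=8p/3+1$, so $n\le m\le4n$. The graph $G$ is edgeless. For strict or hereditary constraints it may instead be the star centred at $u_0$.

*Positive case.* Fix a satisfying assignment. Each $u_k$ with $k\ge1$ sends one unit to each vertex in the block of its false literal. Each clause sends its unit to a vertex in the block of one of its true literals. These vertices can be chosen distinct, since a literal occurs in at most five clauses. Finally, $u_0$ fills the remaining demand, which is positive everywhere.

This plan has flow and cost $F$, and size $5p+q+m\le M$. All images are non-empty intervals, and the image of $u_0$ is all of $G'$. If $G$ is edgeless, (C2) holds because $g(\infty)=\infty$. If $G$ is the star, adjacent vertices have intersecting images, so the strict constraints hold. In both cases the plan is also hereditary.

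*Negative case.* We use only (C1), with $g(0)=0$ for hereditary plans. Let $f$ satisfy (C1), with $C(f)\le\rho C$ and $M(f)\le(1+\gamma n)M$. For large $p$ this gives $M(f)\le80\gamma p^2$.

Call the variable $x_k$ *split* if $u_k$ sends flow to both of its blocks. By (2), its image then has at least $5p-4-g(0)\ge4p$ vertices. So at most $20\gamma p$ variables are split, and they occur in at most $100\gamma p$ clauses.

Let $A$ be the set of variables that are not split. For $x_k\in A$, make true a literal whose block receives nothing from $u_k$. Assign the split variables arbitrarily. Let $U$ be the set of falsified clauses all of whose variables lie in $A$. Then
$$|U|\ge\delta q-100\gamma p\ge100\gamma p.$$

The supply vertices of $A$ and $U$ have total supply $5|A|+|U|$. All their cheap flow enters the blocks of the false literals of $A$, whose total demand is $5|A|(1+1/m)\le5|A|+1$. So the total cheap flow is at most $F-|U|+1$. By (1), for large $p$,
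$$F(f)\le F-100\gamma p+2<F-\gamma F\le\frac F{1+\gamma}.\qquad\square$$

**Proof of Theorem 4.** Take a system from (R3) with $w$ variables and $q=15^rw/2$ constraints. Put $\eta=2^{-\xi r/7}$. Since $\xi\le1$, we have $15^r\ge4/\eta^3$ and $\eta q\ge1$.

*Construction.* The graph $G$ has a *label vertex* $(u,x)$ for each variable $u$ and each value $x$ in its domain. The label vertices form a clique. For each constraint $e=uu'$ and each pair $(x,x')$ satisfying it, there is a *test vertex* $(e,x,x')$, adjacent to $(u,x)$ and $(u',x')$.

Let $n=|V|$, and let $G'$ be the path $1,\dots,m$ with $m=nq$. The $k$-th constraint $e$ has the *target* $y_e=kn$. The cheap pairs join each test vertex to the target of its constraint. All supplies and demands are one. Set
$$M=(w+1)m,\qquad F=q/2,\qquad C=q.$$

*Positive case.* A satisfying assignment selects $w$ label vertices and one test vertex per constraint. Give each selected label vertex the image $G'$, each selected test vertex its target, and every other supply vertex the image $\{1\}$. This uses at most $wm+n\le M$ pairs.

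Send $1/2$ from each selected test vertex, and $1/(2KM)$ on every other pair used. These other pairs carry total mass and total cost at most $1/2$. We thus get a plan with flow at least $F$ and cost at most $C$. All supply vertices are active and adjacent vertices have intersecting images, so the plan is hereditary.

*Negative case.* Let $f$ be hereditary with $M(f)\le M/\eta$ and $C(f)\le\rho C$. Call a supply vertex *long* if its image has more than $\eta m$ vertices. There are at most $2w/\eta^2$ long vertices.

Call a constraint *served* if one of its test vertices sends flow to its target, and fix one such test vertex. By (1), $F(f)$ is at most one plus the number of served constraints. We count these in three classes, which cover all cases.

1. *The test vertex is long.* There are at most $2w/\eta^2=4q/(15^r\eta^2)\le\eta q$ such constraints.

2. *The test vertex is not long and has a neighbour that is not long.* Take two such constraints $e,e'$. Their test vertices and these two neighbours form a connected set of $G$, because the label vertices form a clique. The union of their images is therefore an interval. It has at most $4\eta m$ vertices and contains $y_e$ and $y_{e'}$. Consecutive targets are $n$ apart, so this class has at most $4\eta q+1$ constraints.

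3. *Both neighbours of the test vertex are long.* Let $L(u)$ be the set of values $x$ for which $(u,x)$ is long. At most $\eta w$ variables have $|L(u)|>2/\eta^3$, and they meet at most $\eta w15^r=2\eta q$ constraints. Now give each variable, independently, a uniformly random value from $L(u)$, or any value if $L(u)$ is empty. Each remaining constraint of this class is satisfied with probability at least $\eta^6/4$. No assignment satisfies more than $\eta^7q$ constraints, so at most $4\eta q$ remain.

In total, $F(f)\le11\eta q+2\le13\eta q<27\eta F$. Hence an $(\alpha,\beta,\rho)$-algorithm separates the two cases whenever $\alpha,\beta\le1/(27\eta)$.

For constant $\alpha,\beta$, a constant $r$ suffices and the reduction is polynomial. For the second claim, fix an integer $k$ with $(k+1)(1-\varepsilon)<k$ and take $r=\lceil(\log p)^k\rceil$. The reduction takes quasi-polynomial time, and $n+m\le p^{O(r)}$ gives $(\log(n+m))^{1-\varepsilon}=o(r)$. So $\alpha,\beta\le1/(27\eta)$ for large $p$. □

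### 6.3 Proofs for algorithms – Section 4

**Proof of Lemma 1.** Let $\Theta$ be the set of positive numbers of the form $X_i/k$ or $Y_j/k$, with $k\in\{1,\dots,M\}$. For each $\theta\in\Theta$, consider the non-negative integer matrices with total $M$, row sums at most $\lfloor X_i/\theta\rfloor$ and column sums at most $\lfloor Y_j/\theta\rfloor$. If there is one, compute a cheapest one $z^\theta$ by minimum-cost flow, and put
$$\tau_\theta=\min\big(\theta,\ C/C(z^\theta)\big),$$
where $C/0=\infty$. Then $\tau_\theta z^\theta$ is a plan of cost at most $C$. We return the pair with the largest $\tau_\theta$. This takes polynomial time because $M\le nm$.

To bound $\tau$, let $f^*$ attain $\Phi$ and put $\tau^*=\Phi/(2M)$. Since $f^*$ has at most $M$ non-zero entries,
$$\sum_{i,j}\lfloor f^*_{ij}/\tau^*\rfloor\ge2M-M=M.$$
So there is an integer matrix $z^*\ge0$ of total $M$ with $\tau^*z^*\le f^*$.

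Let $\theta$ be the smallest of the ratios $X_i/r_i$ and $Y_j/s_j$, over the non-zero row sums $r_i$ and column sums $s_j$ of $z^*$. Then $\theta\in\Theta$, $\theta\ge\tau^*$, and $z^*$ is one of the matrices considered for $\theta$. Hence $C(z^\theta)\le C(z^*)\le C/\tau^*$, and so $\tau_\theta\ge\tau^*$. □

**Proof of Lemma 2.** Walking around a spanning tree gives a closed walk of length $2(k-1)$ through all vertices. Attach each parcel to one visit of its vertex, and order the parcels cyclically along the walk. The $P$ gaps between consecutive parcels have total length $2(k-1)$.

Take a window of $s$ consecutive parcels, and let $h$ be the position of its $\lceil s/2\rceil$-th parcel. Move each parcel of the window to $h$ along the walk, staying inside the window. The $l$-th gap of the window is crossed by $\min(l,s-l)$ parcels.

Over the $P$ cyclic choices of the window, the $l$-th gap has average length $2(k-1)/P$. Since $\sum_{l=1}^{s-1}\min(l,s-l)=\lfloor s^2/4\rfloor$, some window has total distance at most $s^2k/(2P)$. □

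**Proof of Theorem 5.** *Validity.* Every pair $(i,j')\in Z$ has $X_i>0$ and $Y_{j'}>0$. In Step 5 we may therefore put on each pair the amount
$$\frac1{|Z|}\ \min_{(i,j')\in Z}\ \min\Big(X_i,\ Y_{j'},\ \frac C{1+c_{ij'}}\Big).$$
All steps take polynomial time. Since $f^0\le\tau z$, both $f^0$ and $f^1$ are plans of cost at most $C$, and so is their convex combination $f$. The support of $f$ is $Z$. Its size is at most the total weight of the selection, hence at most $\alpha M$.

Every non-empty image is a union of paths ending at $h$. So every such image, and every union of them, is connected and contains $h$. The plan is thus hereditary and admissible for every $g$.

*Flow.* Put $\beta_0=\max(2\kappa,\sqrt{2m/\alpha})$ and $\sigma=M/\beta_0$. We claim that at least $\max(1,\lfloor\sigma\rfloor)$ parcels are selected. For a fixed $h$, Step 2 selects the largest possible number of parcels, so it suffices to exhibit one feasible selection of this size. One parcel can always be selected, by taking its position as $h$. Assume therefore that $\sigma\ge1$.

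The components of $G'_+$ that hold at least $M/(2\kappa)$ parcels each hold at least $M/2$ parcels together, and they have at most $m$ vertices in total. So one of them has $k$ vertices and $P$ parcels with
$$P\ge\frac M{2\kappa}\ge\sigma\qquad\text{and}\qquad\frac kP\le\frac{2m}M.$$
Apply Lemma 2 in this component with $s=\lfloor\sigma\rfloor$. It gives a vertex $h$ and $s$ parcels of total weight at most
$$s+\frac{s^2k}{2P}\le\sigma+\frac{\sigma^2m}M\le\frac M2+\frac{\alpha M}2\le\alpha M.$$
This proves the claim. Since $\max(1,\lfloor\sigma\rfloor)\ge\sigma/2$, Lemma 1 yields
$$F(f)\ \ge\ \frac{19}{20}\cdot\frac{\Phi}{2M}\cdot\frac{M}{2\beta_0}\ =\ \frac{19\,\Phi}{80\,\beta_0}\ \ge\ \frac{\Phi}{\max\big(9\kappa,\ 6\sqrt{m/\alpha}\big)}.\qquad\square$$
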